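\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\calB}{{\cal B}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hX}{\hat{X}}
\newcommand{\rmax}{\rho_{\max}}

\begin{document}
\title{On Finite--State Wyner--Ziv Coding of Individual Sequences:\\ Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav and Ziv obtained two main results on lossy compression of an individual
sequence that the decoder also observes through a known memoryless channel. We
give short, self--contained proofs of both in their model, where the alphabets
are finite and the bitstream is parsed without the help of the side information.
The first result compares $M$--state machines with entropy--coded block codes of
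length $\ell$. We view the decoder as a codebook whose Kraft sum is at most $M$,
and its run as a feasible point of a linear program. This requires no joint
distribution of states and no verification of Markov chains, and it lowers the
rate loss from $(2\log M)/\ell$ to $(\log M)/\ell$, where $\log M$ is best
possible. The second result locates at $\theta=1$ the threshold for competing
universally with $n^\theta$--state machines on sequences of length $n$. We prove
its converse part with a counter and one exponential--moment bound. The threshold
needs two conditions that the original proofs also use, and we show that neither
can be dropped: the side information alone does not attain the least possible
distortion, and each decoder state accepts no more codewords than there are
source letters. The converse holds whenever the least possible distortion is the
same for every source letter, as it is for the difference distortion measures of
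the original.
\end{abstract}

\section{Introduction}

The study of individual sequences by means of finite--state machines (FSM's)
began with the lossless coding theorems of Ziv \cite{Ziv78} and of Ziv and Lempel
\cite{ZL78}. Distortion was introduced in \cite{Ziv80}, and side information (SI)
at the decoder in \cite{Ziv84}. Merhav and Ziv \cite{MZ06} combined the two in an
individual--sequence version of the Wyner--Ziv (W--Z) problem \cite{WZ76}, in
which the source is deterministic and the SI is its image under a discrete
memoryless channel (DMC). Our purpose is to simplify the proofs of their two main
results. Theorems 1--3 below correspond to Theorems 1--3 in the arXiv version of
their paper.

Their first result says that what an $M$--state encoder and decoder with delay
$d$ achieve on a sequence, a block code of length $\ell$ achieves as well, up to
$(2\log M)/\ell$ in rate and $\rmax d/\ell$ in distortion. The proof builds a
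joint distribution of six variables: the blocks of the source, the SI, the
codewords and the reproduction, and the two states. It then derives a succession
of Markov relations among them, and absorbs the states one at a time by entropy
inequalities. The closest later works, by Merhav \cite{M13},\cite{M21}, treat a
noisy main channel and also start from a joint empirical distribution of signals
and states. The more recent lossy bounds in \cite{M24},\cite{M26} concern a
different model, in which the encoder alone is restricted.

We do not analyze such a distribution. We select one codebook entry for each
block of the sequence, and from then on we deal only with a finite deterministic
list. The auxiliary random variable is drawn from this list before the SI is
generated, so the Markov condition holds by construction. Its entropy is bounded
by a single application of Jensen's inequality, and the encoder state never
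appears. Choosing the weights on the list at a vertex of a polytope also gives
the alphabet size required by the statement, a point that the proof in
\cite{MZ06} does not address.

Some of the ingredients are not new. Attaching the decoder state to the
codewords and applying Kraft's inequality comes from \cite{MZ06}. Transmitting a
most favorable decoder state appears in \cite{M21}. There the coefficient of
$(\log M)/\ell$ is already reduced to one, for a distortion--rate function
defined by mutual information and with an additional term that depends on the
number of encoder states. That a converse of this kind need not restrict the
encoder was noted in \cite{M13}. Describing a code by entries with lengths and
distortions is customary in entropy--constrained quantization \cite{CLG89}.

The second result of \cite{MZ06} lets the number of states grow like $n^\theta$,
where $n$ is the length of the sequence, and identifies $\theta=1$ as the point
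at which universal codes cease to keep up (under conditions spelled out in
Section 4). The direct part is a brief counting argument, which we repeat for
completeness. The converse part has the longest proof in \cite{MZ06}. It involves
good channel codes, typical sequences, a context--tree machine, the random coding
exponent, the W--Z converse theorem and a Lagrangian expurgation argument. We
need none of these. It is folklore that an $n$--state machine can store any
sequence of length $n$. Against such machines a universal code would have to
compress {\it every} sequence to a negligible rate, and an elementary inequality
rules this out.

Section 2 describes the model. Section 3 compares FSM's with block codes, and
Section 4 treats a growing number of states. An example concerning the hypothesis
of the direct part is given in the Appendix.

\section{Notation and Problem Formulation}

We write $x_i^j$ for $(x_i,\ldots,x_j)$ and $x^n$ for $x_1^n$. Random variables
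are capitalized, $\log$ has base 2, and $L(\cdot)$ is the total length of a
binary word or of a tuple of words. The source, SI and reproduction alphabets,
$\calX$, $\calY$ and $\hat{\calX}$, have finite sizes $\alpha$, $\beta$ and
$\gamma$. The distortion measure $\rho:\calX\times\hat{\calX}\to[0,\infty)$ has
maximum $\rmax$ and is extended additively to vectors.

The source sequence $x_1,x_2,\ldots$ is fixed. The SI symbols $Y_1,Y_2,\ldots$
are independent, with $Y_i\sim P(\cdot|x_i)$ for a known DMC. Starting from fixed
initial states, the encoder and the decoder obey
\begin{align}
u_i&=f(s_i,x_i), & s_{i+1}&=g(s_i,x_i),\\
\hx_{i-d}&=f'(s_i',u_i,y_i)\quad(i>d), & s_{i+1}'&=g'(s_i',u_i,y_i),
\end{align}
where $s_i\in\calS$ and $s_i'\in\calS'$ are their states, $u_i$ is a binary word,
and $d\ge1$ is the delay. The last $d$ symbols of $\hx^n$ are not yet produced at
time $n$, and our proofs are valid however they are completed.

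Every decoder state $s$ carries a prefix code $\calC(s)$, and with probability
one $u_i$ belongs to the code of the current state. In an idle state, which reads
no bits, the code consists of the null word. As in \cite[Section 2 and
footnote 2]{MZ06}, parsing does not involve the SI: from any starting state, the
code in force at each step is determined by the words read so far. Let
$\calC^\ell(s)$ be the set of $\ell$--tuples of words that can be read starting
from $s$. Summing over the last word, then over the preceding one, and so on,
with Kraft's inequality at each step, gives
\begin{equation}
\label{kraft}
\sum_{w\in\calC^\ell(s)}2^{-L(w)}\le1,\qquad s\in\calS'.
\end{equation}

The rate of an encoder--decoder pair on $x^n$ is $\frac1n\sum_{i=1}^nL(u_i)$, and
its distortion is $\frac1nE\rho(x^n,\hX^n)$. We denote by $\Delta_{M,d}(x^n,R)$
the least distortion among pairs with at most $M$ states each, delay at most $d$,
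and rate at most $R$.

\section{From FSM's to Block Codes}

Let $n=k\ell$, and cut $x^n$ into consecutive blocks
$a_1,\ldots,a_k\in\calX^\ell$. Let $X^\ell$ have their empirical distribution,
$P(a)=|\{j:a_j=a\}|/k$, and let $Y^\ell$ be the response of the DMC to $X^\ell$.
The informational distortion--rate function of \cite{MZ06} is
\begin{equation}
\label{info}
\Delta_{X^\ell|Y^\ell}(R)=\min_{U,h}\frac1\ell E\rho(X^\ell,h(Y^\ell,U)).
\end{equation}
Here $h$ is any function with values in $\hat{\calX}^\ell$, and $U$ is subject to
three conditions: (i) it takes at most $\alpha^\ell+1$ values, (ii)
$U\to X^\ell\to Y^\ell$ is a Markov chain, and (iii) $H(U)\le\ell R$.

\begin{theorem}
\label{main}
In the model of Section 2, for all $M$, $d$, $R\ge0$ and $x^n$, and every divisor
$\ell$ of $n$,
\begin{equation}
\label{bound}
\Delta_{M,d}(x^n,R)\ge
\Delta_{X^\ell|Y^\ell}\left(R+\frac{\log M}{\ell}\right)-\frac{\rmax d}{\ell}.
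\end{equation}
\end{theorem}

Since (\ref{info}) is non--increasing in $R$, this implies the original
statement, which has $2\log M$ in place of $\log M$.

We use one elementary fact from linear programming: on a nonempty bounded set
$\{q\ge0:Aq=v\}$ defined by $r$ equations, a linear function has a minimizer with
at most $r$ nonzero coordinates. Indeed, take a minimizer $q$ of smallest
support. If the support had more than $r$ elements, it would carry a vector
$z\ne0$ with $Az=0$. As $q+tz$ is feasible for small $t$ of either sign, the
function is constant on this line, and moving along it until a coordinate first
vanishes would shrink the support.

\medskip\noindent
{\it Proof of Theorem \ref{main}.}
Fix a pair with at most $M$ states, rate at most $R$ and distortion $\Delta$. We
may take its delay to be exactly $d$, since a smaller delay gives a stronger
bound. We may also take $d<\ell$, since otherwise the right--hand side of
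(\ref{bound}) is not positive.

Consider the codebook $\calB=\{(s,w):s\in\calS',\ w\in\calC^\ell(s)\}$, and give
the entry $c=(s,w)$ the length $L(c)=L(w)$. For $b\in\calY^\ell$, obtain $h(b,c)$
by running the decoder for $\ell$ steps from state $s$ on the inputs $w$ and $b$,
keeping its last $\ell-d$ outputs, and appending $d$ copies of a fixed letter.
Using the entry $c$ on the source block $a$ then costs
\[
\bar\rho(a,c)=\sum_{b\in\calY^\ell}P(b|a)\,\rho(a,h(b,c)).
\]

Let $w_j$ be the tuple of words sent during block $j$, and let $D_j$ be the
expected distortion of the machine on $a_j$, so that
$\frac1k\sum_jD_j=\ell\Delta$. The state $Z_j$ in which the decoder enters this
block depends only on earlier SI symbols, so it is independent of the SI within
the block. The machine and $h(\cdot,(Z_j,w_j))$ reproduce the first $\ell-d$
symbols of $a_j$ identically, and hence
$E\bar\rho(a_j,(Z_j,w_j))\le D_j+\rmax d$. Some possible value $z_j$ of $Z_j$
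therefore gives an entry $c_j=(z_j,w_j)\in\calB$ with
\begin{equation}
\label{entry}
\bar\rho(a_j,c_j)\le D_j+\rmax d.
\end{equation}

Now minimize $\sum_jq_j\bar\rho(a_j,c_j)$ over weights $q_1,\ldots,q_k\ge0$
subject to the $\alpha^\ell+1$ equations
\begin{equation}
\label{lp}
\sum_{j:\,a_j=a}q_j=P(a)\quad(a\in\calX^\ell),\qquad
\sum_jq_jL(c_j)=\frac1k\sum_jL(w_j).
\end{equation}
The uniform weights are feasible, and feasible weights sum to one. Take a
minimizer $q$ with at most $\alpha^\ell+1$ nonzero weights. Draw $J\sim q$, set
$(X^\ell,U)=(a_J,c_J)$, and then pass $X^\ell$ through the DMC to obtain
$Y^\ell$. By construction $X^\ell\sim P$, and conditions (i) and (ii) hold.
Comparing $q$ with the uniform weights and using (\ref{entry}),
\[
E\rho(X^\ell,h(Y^\ell,U))=\sum_jq_j\bar\rho(a_j,c_j)\le\ell\Delta+\rmax d.
\]
Finally, $EL(U)\le\ell R$ by (\ref{lp}), so Jensen's inequality and (\ref{kraft})
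give
\[
H(U)=EL(U)+E\log\frac{2^{-L(U)}}{P_U(U)}
\le\ell R+\log\sum_{c\in\calB}2^{-L(c)}\le\ell R+\log M.
\]
Thus $\Delta_{X^\ell|Y^\ell}(R+(\log M)/\ell)\le\Delta+\rmax d/\ell$. $\Box$

\medskip\noindent
{\bf Discussion.}
\begin{itemize}
\item[1.] The encoder entered only through the fixed words $u_1,\ldots,u_n$. The
bound therefore holds for any deterministic encoder, even one that sees all of
$x^n$ in advance.

\item[2.] The linear program serves only to secure condition (i). For everything
else the uniform weights suffice. It also shows that little randomization is
needed. After the vacuous equations with $P(a)=0$ are discarded, the number of
nonzero weights can be made to exceed the number of distinct source blocks by at
most one. Each such block needs a nonzero weight, so the block encoder
$X^\ell\to U$ is then deterministic, except possibly on one source block, which
is split between two entries.

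\item[3.] For no $M\ge2$ and $d$ can $\log M$ in (\ref{bound}) be replaced by a
smaller constant $\kappa$. Take binary alphabets, Hamming distortion and no SI.
Let $x_i=1$ exactly when $M$ divides $i$, and put $\ell=tM+1$ and $n=M\ell$. A
modulo--$M$ counter with unit delay reproduces $x^{n-1}$ at rate zero. The bound
with $\kappa$ would then provide $U$ with $H(U)\le\kappa$ from which $X^\ell$ is
reproduced with at most $d+1$ errors on average. But $X^\ell$ is uniform on $M$
blocks at mutual distance at least $2t$, so $U$ identifies it with error
probability at most $(d+1)/t$. As $t\to\infty$, Fano's inequality \cite{CT06}
forces $\kappa\ge\log M$.
\end{itemize}

\section{Universality Against a Growing Number of States}

Let the machines now have $M_n$ states and delay at most $d_n$, where
$1\le d_n=o(n)$. This covers the setting of \cite{MZ06}, in which
$(\log M_n)/\log n\to\theta>0$ and $d_n$ is proportional to $\log M_n$. Call
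$(R,\Delta)$ {\it $M_n$--achievable} for $x^n$ if some such pair has rate at most
$R$ and distortion at most $\Delta$ on $x^n$. Call it {\it universally
achievable} if, for all $\epsilon,\delta>0$ and all large $n$, a single code has
rate at most $R+\epsilon$ and distortion at most $\Delta+\delta$ on every $x^n$
for which $(R,\Delta)$ is $M_n$--achievable. This code is unrestricted: it maps
$x^n$ to a binary string, and it maps that string and $y^n$ to $\hx^n$.

\begin{theorem}[Direct part]
\label{direct}
Suppose that the competing decoders satisfy $|\calC(s)|\le\alpha$ for every state
$s$. If $M_n\log M_n=o(n)$, and in particular if $\theta<1$, then all pairs
$(R,\Delta)$ are universally achievable.
\end{theorem}

The argument is that of \cite{MZ06}, where the bound on $|\calC(s)|$ is invoked
within the proof. The Appendix shows that this bound cannot be omitted.

\medskip\noindent
{\it Proof.} Given $x^n$, find a pair that achieves $(R,\Delta)$, if there is
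one. In each code tree, contract the nodes that have only one child, and relabel
the words accordingly. No word becomes longer, and all words now have fewer than
$\alpha$ bits. The encoder can send the new words because the code in force does
not depend on the SI. Each decoder state is now described by one of a bounded
number of codes and by at most $\alpha\beta$ values of $(f',g')$, each chosen
among $\gamma M_n$. Hence the decoder, with its initial state and delay, has a
fixed--length description of $O(M_n\log M_n+\log n)=o(n)$ bits. Send this
description, followed by $u_1,\ldots,u_n$. The receiver simulates the decoder and
fills in the last symbols arbitrarily, which adds at most $\rmax d_n/n\to0$ to
the distortion. $\Box$

\medskip
For the converse, assume that $\Delta_{\min}=\min_{\hx}\rho(x,\hx)$ is the same
for all $x$. This is true of the difference distortion measures considered in
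\cite{MZ06}. Let $X$ be uniform on $\calX$, let $Y$ be the response of the DMC,
and define
\[
\mu(y)=\min_{\hx}E[\rho(X,\hx)\,|\,Y=y],\qquad \Delta_Y=E\mu(Y)\ge\Delta_{\min}.
\]
Thus $\Delta_Y$ is the least distortion attainable from the SI alone.

\begin{theorem}[Converse part]
\label{converse}
Suppose that $\min_{\hx}\rho(x,\hx)=\Delta_{\min}$ for all $x$, and that
$\Delta_Y>\Delta_{\min}$. If $M_n\ge n$ for all large $n$, and in particular if
$\theta>1$, then no pair with
\begin{equation}
\label{pairs}
\Delta_{\min}<\Delta<\Delta_Y,\qquad 0\le R<\frac{(\Delta_Y-\Delta)^2}{2\rmax^2}
\end{equation}
is universally achievable.
\end{theorem}

\noindent
{\bf Discussion.} The condition $\Delta_Y>\Delta_{\min}$ is not displayed in
\cite[Theorem 3]{MZ06}, but the proof there uses it when it selects a distortion
level at which the W--Z rate--distortion function is positive. It is also
necessary. If $\Delta_Y=\Delta_{\min}$, then the estimator $\psi(y)$ that attains
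$\mu(y)$ has $\rho(x,\psi(y))=\Delta_{\min}$ whenever $P(y|x)>0$. The rule
$\hx_i=\psi(y_i)$ then attains the least possible distortion on every sequence at
rate zero, and all pairs are universally achievable.

\medskip\noindent
{\it Proof of Theorem \ref{converse}.}
Given $x^n$, let the encoder send only null words. Let the decoder be a
modulo--$n$ counter that ignores its inputs and, at time $i+1$, outputs a letter
minimizing $\rho(x_i,\cdot)$. This pair has at most $n$ states, unit delay, rate
zero and distortion at most $\Delta_{\min}+\rmax/n$. For large $n$, therefore, a
pair $(R,\Delta)$ as in (\ref{pairs}) is $M_n$--achievable for every $x^n$.

Suppose that it is universally achievable, and apply the universal code to a
uniformly distributed $X^n$. Let $W$ be the string sent, let
$\hX_i=\psi_i(W,Y^n)$ be the reproduction, and let $T=\rho(X^n,\hX^n)$. Then
$EL(W)\le n(R+\epsilon)$ and $ET\le n(\Delta+\delta)$. Fix $\lambda>0$. Since
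$e^{-t}\le1-t+t^2/2$ for $t\ge0$, every $\hx$ satisfies
\[
E[e^{-\lambda\rho(X,\hx)}\,|\,Y=y]\le1-\lambda\mu(y)+\lambda^2\rmax^2/2
\le e^{-\lambda\mu(y)+\lambda^2\rmax^2/2}.
\]
Given $Y^n$, the $X_i$ are independent. Also, the sum of $e^{-L(w)}$ over all
binary strings is $\sum_{m\ge0}(2/e)^m<4$. Bounding the term $w=W$ by the sum
over all possible strings $w$, we get
\begin{align*}
E[e^{-L(W)-\lambda T}\,|\,Y^n]
&\le\sum_we^{-L(w)}\prod_{i=1}^nE[e^{-\lambda\rho(X_i,\psi_i(w,Y^n))}\,|\,Y^n]\\
&\le4\exp\Big\{-\lambda\sum_{i=1}^n\mu(Y_i)+n\lambda^2\rmax^2/2\Big\}.
\end{align*}
Apply Jensen's inequality on the left, take logarithms, and average over $Y^n$.
This yields
\[
R+\epsilon+\lambda(\Delta+\delta)\ge
\lambda\Delta_Y-\frac{\lambda^2\rmax^2}{2}-\frac{\ln4}{n}.
\]
Choose $\lambda=(\Delta_Y-\Delta)/\rmax^2$, let $n\to\infty$, and then let
$\epsilon,\delta\to0$. We obtain $R\ge(\Delta_Y-\Delta)^2/(2\rmax^2)$, which
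contradicts (\ref{pairs}). $\Box$

\medskip
The second half of this proof is the standard exponential--moment method for
bounding an expected maximum (see, e.g., \cite[Appendix A]{CBL06}). It is
included to keep the argument self--contained. If one quotes the W--Z converse
theorem \cite{WZ76}, as is done in \cite{MZ06}, then the first paragraph alone
excludes every pair with $\Delta>\Delta_{\min}$ that lies strictly below the W--Z
rate--distortion curve of the uniform source.

\section*{Appendix}

\begin{center}
{\bf Why the Direct Part Needs a Bound on the Code Sizes}
\end{center}

We show that if $|\calC(s)|$ is unrestricted, the conclusion of Theorem
\ref{direct} can fail for every $\theta>1/2$, even with unit delay. Take binary
alphabets, Hamming distortion and no SI. Fix $1/2<\sigma<\tau<\theta$, and put
$m=\lceil\sigma\log n\rceil$ and $r=\lceil\tau\log n\rceil$. Cut $x^n$ into
segments $(A,B,C)$ whose three parts have lengths $m$, $m$ and $r$. A final
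incomplete segment affects the rate and the distortion by $o(1)$.

The encoder sends $A$ and $B$ bit by bit, except that in place of the last bit of
$B$ it sends all of $B$ as one codeword. During $C$ it sends null words. The
decoder reproduces $A$ and $B$ as they arrive, and keeps $A$ in its state. On
receiving the codeword $B$, its next--state function replaces $A$ by a table
entry $F(A,B)\in\{0,1\}^r$, which is then output as the reproduction of $C$.
Including a counter for the position within the segment, each machine needs
$O(2^r\log n)$ states, which is at most $M_n$ for large $n$. The rate tends to
$R_0=3\sigma/(2\sigma+\tau)<1$.

For uniformly distributed $X^n$, a given segment shares its pair $(A,B)$ with
another segment with probability at most $n2^{-2m}\to0$. By Markov's inequality,
for all but a vanishing fraction of the sequences, only a vanishing fraction of
the segments are of this kind. The table $F$ may depend on the sequence, and it
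can be made correct on all the other segments. Hence any $(R,\Delta)$ with
$R_0<R<1$ and $\Delta>0$ is $M_n$--achievable for all but a vanishing fraction of
the sequences.

If this pair were universally achievable, then by sending one fixed admissible
string on the exceptional sequences we could code the binary symmetric source at
rate $R+\epsilon$ and distortion $\Delta+\delta+o(1)$. The rate--distortion
function of that source is $1-h_2(\Delta)$, where $h_2$ is the binary entropy
function \cite{CT06}. Since $R<1$, this is impossible when $\Delta$, $\epsilon$
and $\delta$ are small.

\end{document}
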